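\documentclass[a4paper]{article}
\usepackage{times,amsmath,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\myproof}{\noindent{\bf Proof:\ \ }}
\newcommand{\myqed}{\mbox{$\blacksquare$}\medskip}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\title{The Strategic Value of Partial Votes\\ under Copeland's Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Partial votes allow manipulations of Copeland's rule that complete votes do not. We show that this advantage is bounded by a constant. Suppose that manipulators are unweighted, a pairwise tie is worth half a win, and a tie for first place goes to the manipulators' candidate. If $k$ manipulators can elect this candidate with truncated votes, arbitrary partial orders or even cyclic preferences, then $k+29$ can do so with complete votes, however many candidates there are. We also show that coalition manipulation with arbitrary partial orders takes polynomial time. It follows that the size of the smallest successful coalition, with complete or truncated votes, can be estimated in polynomial time to within 29. This algorithm finds the size, not the votes themselves. We give versions of the bound for weighted manipulators and for other goals. For every other value of a pairwise tie, and with truncated votes from the other voters, the advantage of partial orders is unbounded.
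\end{abstract}

\section{INTRODUCTION}

Anyone who runs a ranked election must decide whether a ballot may be left incomplete. Elections for the Australian House of Representatives ask for a full ranking. Irish voters may stop after their first choice, and members of the Debian project may rank several options equally. One argument for insisting on complete votes is that every new kind of ballot is also a new strategy.

Narodytska and Walsh \cite{nw} examined this argument for truncated votes. They proved that truncation gives manipulators nothing under single transferable vote. Under Copeland's rule, on the other hand, they found an election in which one truncated vote succeeds and no single complete vote does. They showed that manipulating Copeland's rule remains polynomial for one agent and NP-hard for a weighted coalition, and they suggested studying votes that order only some pairs of candidates. Menon and Larson \cite{ml} and Fitzsimmons and Hemaspaandra \cite{fh} extended the results on weighted votes. None of this work tells us {\em how much} a coalition gains from partial votes.

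We might expect the gain to be large. With $m$ candidates, a partial order can make about $m^2/4$ independent decisions, whilst a complete vote carries only $O(m\log m)$ bits. By the counting argument of Stearns \cite{stearns}, it can take $\Omega(m/\log m)$ complete votes to obtain one given partial order as a majority relation.

Our main result is that, under Copeland's rule with ties for first place broken in favour of the coalition, partial votes save at most 29 unweighted manipulators (Proposition~\ref{p:main}). The bound depends neither on the number of candidates nor on the size of the coalition. It avoids the counting argument because the complete votes need not reproduce the pairwise results. They only have to reproduce the scores.

This has a computational consequence, even for elections in which nobody may cast a partial vote. We show that manipulation with arbitrary partial orders takes polynomial time (Proposition~\ref{p:orders}). In each election, we can therefore decide in polynomial time whether complete votes can elect a given candidate, for all but at most 29 coalition sizes (Proposition~\ref{p:estimate}). The closest earlier guarantees concern scoring rules. Zuckerman, Procaccia and Rosenschein \cite{zpr} manipulate the Borda count with at most one extra agent. Xia, Conitzer and Procaccia \cite{xcp} need at most $m-2$ extra agents for any scoring rule, and Keller, Hassidim and Hazon \cite{khh} approximate the score of the best rival. We know of no earlier guarantee for Copeland's rule that is independent of $m$. Unlike these algorithms, ours estimates the size of the coalition without constructing its complete votes.

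\section{BACKGROUND}

A {\em vote} is an asymmetric relation $\succ$ on a set $C$ of $m$ candidates. We consider five kinds of vote, each of which includes the previous one.
\begin{description}
\item[Complete:] a linear order.
\item[Truncated:] a linear order on some of the candidates, with the others tied below them.
\item[Weak order:] a ranking with ties allowed in any position.
\item[Partial order:] any transitive vote.
\item[Irrational:] any vote at all. The name comes from \cite{fhhr}, although we also let such a voter abstain on a pair.
\end{description}

A {\em table} is an integer matrix $f$ on $C\times C$ with $f_{ba}=-f_{ab}$. The {\em score} of $a$ in $f$ is $\sum_b f_{ab}$. The table of a vote has entry $1$ if $a\succ b$, $-1$ if $b\succ a$, and $0$ otherwise. A vote of integer weight $w\geq 1$ counts as $w$ identical votes. Adding the tables of all the votes gives the {\em margins}, and the signs of the margins give the {\em outcome}. More generally, we call any table with entries in $\{-1,0,1\}$ an outcome, and its zero entries off the diagonal {\em ties}.

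{\em Copeland's rule} elects a candidate with the highest score in the outcome. Equivalently, it gives 1 point for a pairwise win and $\frac12$ for a pairwise tie. Copeland$^\alpha$ gives $\alpha\in[0,1]$ for a tie instead.

A coalition knows the {\em fixed} votes of the other agents and wants a candidate $p$ to win. Manipulators are unweighted unless we say otherwise. Following \cite{nw}, we say that $p$ {\em wins} if no candidate has a higher score. We drop this convention in Section~\ref{s:goals}.

The fixed votes matter only through their margins $\mu$, and we allow $\mu$ to be any table. Every table does arise from truncated votes, by a variant of McGarvey's construction \cite{mcgarvey}. To add 1 to $\mu_{ab}$ and leave all other pairs alone, take one vote that ranks everyone but $a$ and $b$, and a second that ranks $a$, then $b$, then the others in reverse.

An outcome $f$ is {\em $\rho$-reachable} from $\mu$ if
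\[
\sgn(\mu_{ab}-\rho)\leq f_{ab}\leq\sgn(\mu_{ab}+\rho)\qquad\mbox{for all } a\neq b.
\]
The outcomes that $k$ irrational votes can produce are exactly the $k$-reachable ones. We will use two simple facts about a $\rho$-reachable outcome. First, if every margin changes by at most $\epsilon$, it is $(\rho+\epsilon)$-reachable from the new margins. Second, its tied pairs have $|\mu_{ab}|\leq\rho$, so deciding any of them in any way gives a $(\rho+1)$-reachable outcome. We also recall that every graph has a {\em balanced} orientation, in which the in-degree and out-degree of a vertex are equal if its degree is even and differ by one otherwise.

\section{PARTIAL ORDERS}

We begin with the most general transitive votes. Every pairwise contest in Copeland's rule hands out the same total score. Manipulation by irrational voters is therefore a flow problem. This idea is well known from sports elimination \cite{kp} and from work on Copeland elections \cite{fhhr,fhs10}. We show that a suitably chosen flow can be cast with transitive votes.

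Our tool is the usual optimality condition for minimum cost flows \cite{amo}, with costs chosen so that the potentials are half-integers. Let $\clip_r(x)=\max(-r,\min(r,x))$. A {\em response system} consists of a non-decreasing function $g_{ab}:\mathbb{Z}\to\mathbb{Z}$ for each $a\neq b$, with $g_{ba}(-x)=-g_{ab}(x)$.

\begin{lemma}\label{l:potential}
Let $g$ be a response system, $r\geq 1$ an integer, and $f$ a table with $g_{ab}(-r)\leq f_{ab}\leq g_{ab}(r)$ for all $a\neq b$. There is a table $f'$ with the same scores as $f$, and a function $\pi:C\to\frac12\mathbb{Z}$, such that
\[
g_{ab}(\lfloor d_{ab}\rfloor)\leq f'_{ab}\leq g_{ab}(\lceil d_{ab}\rceil),
\qquad\mbox{where } d_{ab}=\clip_r(\pi_a-\pi_b).
\]
\end{lemma}
\myproof
For each integer $j$ with $g_{ab}(-r)\leq j<g_{ab}(r)$, there is a unique integer $x\in[-r,r-1]$ with $g_{ab}(x)\leq j<g_{ab}(x+1)$. Put $\theta_{ab}(j)=x+\frac12$. This is non-decreasing in $j$, and $\theta_{ba}(-j-1)=-\theta_{ab}(j)$. Charge $\theta_{ab}(j)$ for raising entry $ab$ from $j$ to $j+1$, which also lowers entry $ba$. The reverse step refunds the charge. Hence every table within the bounds has a well defined cost relative to $f$. Let $f'$ be a cheapest such table with the same scores as $f$.

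Whenever $f'_{ab}<g_{ab}(r)$, draw an arc from $a$ to $b$ of length $\theta_{ab}(f'_{ab})$. Raising the entries along a simple cycle of three or more arcs preserves all scores, so such a cycle has non-negative length. A cycle of two arcs has length $\theta_{ab}(j)-\theta_{ab}(j-1)\geq 0$, where $j=f'_{ab}$. We can therefore let $\pi_a$ be the least length of a possibly empty walk starting at $a$. This is a half-integer, and every arc satisfies $\pi_a-\pi_b\leq\theta_{ab}(f'_{ab})$.

If $f'_{ab}=g_{ab}(r)$, the required lower bound is immediate. Otherwise, write $\theta_{ab}(f'_{ab})=x+\frac12$. Then $\lfloor d_{ab}\rfloor\leq x$, and so $g_{ab}(\lfloor d_{ab}\rfloor)\leq g_{ab}(x)\leq f'_{ab}$. The upper bound for $ab$ is the lower bound for $ba$.
\myqed

The next result also covers the Borda count, which we extend to arbitrary votes by using the scores in the table of margins. On truncated votes, this is equivalent to the averaging scheme Borda$_{av}$, which is NP-hard for two agents to manipulate \cite{nw}.

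\begin{proposition}\label{p:orders}
Under Copeland's rule or this Borda count, any scores that $k$ unweighted irrational votes can produce can also be produced by $k$ partial orders. Deciding whether an unweighted coalition can make $p$ win with partial orders, and finding its votes, takes polynomial time.
\end{proposition}
\myproof
We may suppose $k\geq 1$. Let $g_{ab}(x)$ be $\sgn(\mu_{ab}+x)$ for Copeland, and $\mu_{ab}+x$ for Borda. The attainable scores are those of the tables $f$ with $g_{ab}(-k)\leq f_{ab}\leq g_{ab}(k)$. Apply Lemma~\ref{l:potential} with $r=k$. As $g_{ab}$ rises in steps of at most 1, there is a table $z$ with $z_{ab}\in\{\lfloor d_{ab}\rfloor,\lceil d_{ab}\rceil\}$ and $g_{ab}(z_{ab})=f'_{ab}$.

For $i=1,\ldots,k$, let the $i$th manipulator vote $a\succ b$ exactly when $z_{ab}\geq i$. These votes sum to $z$, so they give the required scores. If $a\succ b$ and $b\succ c$ in the $i$th vote, then $\pi_a-\pi_b$ and $\pi_b-\pi_c$ are both at least $i-\frac12$. Thus $\pi_a-\pi_c\geq 2i-1\geq i$, and $z_{ac}\geq i$. Each vote is therefore transitive.

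To make $p$ win, we may fix $f_{pb}=g_{pb}(k)$ for all $b\neq p$, as this only raises the score of $p$ and lowers the others. It remains to find an integer flow, with given bounds on each pair, in which no candidate has a larger net outflow than $p$. This is a feasible flow problem. The table $f'$ is then a minimum cost flow, and $\pi$ is found by shortest paths.
\myqed

For one voter under the Borda count, the first claim is Avery's theorem that every score sequence of an oriented graph belongs to a transitive one \cite{avery}.

From now on, we consider only Copeland's rule. We write $k^*$ for the least number of irrational votes, or equivalently partial orders, that make $p$ win. Since $k^*\leq 1+\max|\mu_{ab}|$, we can compute it in polynomial time by binary search on the flow problem.

\section{ROUNDING TO COMPLETE VOTES}

We now replace irrational votes by complete ones in four steps. Most of the coalition brings the margins close to their targets, leaving a bipartite problem. We show that this problem has a solution with a special recursive shape. We cast nearly all of this solution with 14 votes. Finally, 12 more votes repair the remaining pairs.

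\subsection{Double votes}

A {\em double vote} is a table that is half the sum of the tables of two complete votes. The zero table is a double vote, and so is the negative of any double vote. If $A$ and $B$ are disjoint sets of candidates, we view a matrix on $A\times B$ as a table by extending it with antisymmetry and zeros. The following constructions are standard \cite{dm,em,kmajority}.

\begin{lemma}\label{l:double}
Each of the following is a double vote:
\begin{enumerate}
\item[(a)] the table of a weak order;
\item[(b)] a $0/1$ matrix on $A\times B$ in which, for some order of $B$, the ones of every row form a prefix;
\item[(c)] a $0/1$ matrix on $A\times B$ with at most a single one in every row, or at most a single one in every column.
\end{enumerate}
A $0/1$ matrix whose rows are intervals in some order of $B$ is a sum of two double votes. A table with entries in $\{-1,0,1\}$ whose non-zero pairs form a forest is a sum of four.
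\end{lemma}
\myproof
For (a), break the ties in opposite ways. Double votes on disjoint sets of candidates combine into one if we list the sets in opposite orders in the two votes. So in (b) we may ignore the candidates outside $A\cup B$. The first vote lists $B$ in reverse order, and inserts each $a\in A$ so that it is above exactly the columns where it has a one. The second vote puts $A$ above $B$, and reverses the first vote within each set. A matrix as in (c) is a disjoint union of stars, each of which is covered by (b).

An interval is the difference of two prefixes. For a forest, root each tree, and classify the edges by their sign and by the parity of the depth of the parent. Up to sign, each of the four classes is covered by (c).
\myqed

\begin{lemma}\label{l:coarse}
Let $g$, $r$ and $f$ be as in Lemma~\ref{l:potential}. There is a table $f'$ with the same scores as $f$, a partition of $C$ into possibly empty sets $A$ and $B$, and a sum $y$ of the tables of $r$ weak orders, such that
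\[
g_{ab}(y_{ab})\leq f'_{ab}\leq g_{ab}(y_{ab}+1)\qquad\mbox{for } (a,b)\in A\times B,
\]
and $f'_{ab}=g_{ab}(y_{ab})$ when $a$ and $b$ are on the same side. For each pair, the weak orders that do not tie it all agree, and their indices form a cyclic interval modulo $r$.
\end{lemma}
\myproof
Take $f'$ and $\pi$ from Lemma~\ref{l:potential}. Let $B$ contain the candidates for which $\pi$ is an integer, and let $u_a=\lfloor\pi_a\rfloor$. For $i=0,\ldots,r-1$, the $i$th weak order ranks the candidates by decreasing $\lfloor(u_a+i)/r\rfloor$. Suppose $u_a\geq u_b$. This order puts $a$ above $b$ if $-i$ is congruent modulo $r$ to an integer in $(u_b,u_a]$, and ties them otherwise. This proves the last claim, and shows that $y_{ab}=\clip_r(u_a-u_b)$. Hence $d_{ab}=y_{ab}$ within each side, and $y_{ab}\leq d_{ab}\leq y_{ab}+\frac12$ on $A\times B$.
\myqed

\subsection{Nested matrices}

What remains is a matrix on $A\times B$, which may be far too irregular to cast with few votes. However, only its row and column sums affect the scores. We use this freedom to simplify it.

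Fix non-negative integer {\em capacities} $c(a,b)$. All matrices in this subsection have integer entries between 0 and these capacities. An entry is {\em full} if it equals its capacity. A row is {\em greedy} on a non-empty ordered set of columns if it is full before some column, called its {\em break}, and zero after that column. A greedy row is determined by the order and its sum, and its entries do not decrease when the sum increases. It is also greedy on every interval of the columns.

A matrix with rows $L$ and a non-empty ordered set $P$ of columns is {\em nested} if $L$ is empty, or if the following holds. There is a {\em pivot} $v\in L$, a partition of $P$ into consecutive non-empty intervals $P_1,\ldots,P_t$, and a partition of $L\setminus\{v\}$ into possibly empty sets $L_1,\ldots,L_t$, such that for each $i$:
\begin{enumerate}
\item row $v$ is greedy on $P_i$;
\item the rows in $L_i$ are zero on $P_j$ for $j<i$, and full on $P_j$ for $j>i$;
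\item the submatrix on $L_i\times P_i$ is nested.
\end{enumerate}
The next lemma is the heart of the paper.

\begin{lemma}\label{l:nested}
For any capacities and any matrix on $A\times B$ with $B\neq\emptyset$, there is an order of $B$ and a nested matrix with the same row and column sums.
\end{lemma}
\myproof
We prove a stronger statement. A {\em problem} consists of a non-empty set $P$ of columns, a set $E$ of {\em committed} rows, a disjoint set $L$ of {\em free} rows, and a prescribed sum for each row and column. A {\em solution} is a matrix with these sums. The problem is {\em robust} if, for {\em every} order of $P$, some solution has all the committed rows greedy on $P$.

We claim that every robust problem has an order and a solution in which the committed rows are greedy and the submatrix on $L\times P$ is nested. Moreover, any given free row can be the pivot. The lemma is the case $E=\emptyset$.

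We use induction on $|L|+|P|$. There is nothing to prove if $L$ is empty, so let $v\in L$. If the problem is still robust after we commit $v$, we apply induction and take $t=1$. Suppose that it is not. We write $D_a$ for the prescribed sum of row $a$, and $M(a,S)$ for $\sum_{b\in S}M(a,b)$.

{\bf Finding a cut.} For an order $\sigma$ and an integer $0\leq\delta\leq D_v$, let $G_{\sigma,\delta}$ be the following matrix. The committed rows are greedy with their prescribed sums, row $v$ is greedy with sum $\delta$, and the other rows are zero. A solution {\em extends} this matrix if it is at least as large in every entry. Let $\delta$ be the largest value for which $G_{\sigma,\delta}$ can be extended for every $\sigma$. This value exists by robustness, and $\delta<D_v$ since we cannot commit $v$.

Choose $\sigma$ so that $G_{\sigma,\delta+1}$ cannot be extended. Put $G=G_{\sigma,\delta}$, and let $Y$ be a solution extending $G$. The matrix $G_{\sigma,\delta+1}$ exceeds $G$ by 1 in a single entry $(v,b^*)$, so
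\[
Y(v,b^*)=G(v,b^*)<c(v,b^*).
\]
Form a digraph on $L\cup P$. It has an arc from row $a$ to column $b$ if $Y(a,b)<c(a,b)$, and from $b$ to $a$ if $Y(a,b)>G(a,b)$. Let $L'$ and $P'$ be the rows and columns reachable from $b^*$, including $b^*$ itself. Let $L''=L\setminus L'$ and $P''=P\setminus P'$.

We have $v\in L''$. Otherwise, a simple path from $b^*$ to $v$ and the arc from $v$ to $b^*$ would form a cycle. This cycle has at least four arcs, as there is no arc from $b^*$ to $v$. Adding 1 on its arcs from rows to columns, and subtracting 1 on the others, would give a solution extending $G_{\sigma,\delta+1}$.

No arc leaves $L'\cup P'$. Hence, in $Y$, the rows of $L'$ are full on $P''$, and the rows of $L''$ agree with $G$ on $P'$. The committed rows agree with $G$ everywhere, since they already have their prescribed sums in $G$.

{\bf Moving the cut to the front.} Let $R$ be the total prescribed for the columns of $P'$, minus $\sum_{a\in L'}(D_a-c(a,P''))$. In any solution, the rows outside $L'$ put at most $R$ into $P'$, with equality exactly when the rows of $L'$ are full on $P''$. Applying this to $Y$ gives $R=\sum_{a\notin L'}G(a,P')$.

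Now let $\tau$ be any order with $P'$ before $P''$. By the choice of $\delta$, there is a solution $Y_\tau$ extending $G_{\tau,\delta}$. Each row of $G_{\tau,\delta}$ puts as much into $P'$ as its sum and capacities allow. Therefore
\[
R\geq\sum_{a\notin L'}Y_\tau(a,P')\geq\sum_{a\notin L'}G_{\tau,\delta}(a,P')\geq\sum_{a\notin L'}G(a,P')=R.
\]
Equality must hold throughout, and in the last two inequalities it holds row by row. So in $Y_\tau$, the rows of $L'$ are full on $P''$, and all other rows agree with $G_{\tau,\delta}$ on $P'$. For row $v$ we obtain
\[
\min(\delta,c(v,P'))=G(v,P')<c(v,P'),
\]
where the inequality comes from the column $b^*$. The minimum is thus $\delta$. It follows that the amount which each row of $Y_\tau$ puts into $P'$ does not depend on $\tau$:
\[
Y_\tau(a,P')=
\begin{cases}
\min(D_a,c(a,P')) & \mbox{if } a\in E,\\
\delta & \mbox{if } a=v,\\
D_a-c(a,P'') & \mbox{if } a\in L',\\
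0 & \mbox{if } a\in L''\setminus\{v\}.
\end{cases}
\]
As $\delta<D_v$, the set $P''$ is not empty.

{\bf Splitting the problem.} The first subproblem has columns $P'$, committed rows $E\cup\{v\}$ and free rows $L'$. It has the row sums just displayed and the original column sums. The second has columns $P''$, committed rows $E$ and free rows $L''$. Its rows must supply what is left of their sums, and the sum of each column $b$ is reduced by $\sum_{a\in L'}c(a,b)$.

Any order of $P'$ or of $P''$ occurs within some $\tau$, so the restrictions of the matrices $Y_\tau$ show that both subproblems are robust. Both are smaller than the original. Solve them by induction, with $v$ as the pivot of the second. Put $P'$ before $P''$, make $L'$ full on $P''$, and make $L''\setminus\{v\}$ zero on $P'$. This solves the original problem. A row of $E$ is greedy on both parts, and is either full on $P'$ or zero on $P''$, so it is greedy on $P$. The free rows are nested with pivot $v$: we take $P_1=P'$ and $L_1=L'$, followed by the parts of the second subproblem.
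\myqed

This proof quantifies over all orders of the columns. It is the only step of the rounding that we cannot carry out in polynomial time.

\subsection{Casting a nested matrix}

The recursion in a nested matrix may be deep, and a pivot may alternate between full and zero many times. Nevertheless, a constant number of votes can serve all depths at once.

\begin{lemma}\label{l:cast}
Let $Y$ be a nested matrix on $A\times B$. There is a $0/1$ matrix $Z$ that is a sum of seven double votes, and a set $X$ of entries at which $Z$ is $0$, such that $Y(a,b)=c(a,b)Z(a,b)$ outside $X$. Every $0/1$ matrix whose ones lie in $X$ is a sum of two double votes.
\end{lemma}
\myproof
Unfold the definition into a tree whose nodes carry intervals of columns. The root is $B$, and a node with a pivot has the children $P_1,\ldots,P_t$. Every row is the pivot of exactly one node. The row is zero before this node, full after it, and greedy on each of its children. For each child $Q$, fix a break $\beta(Q)$ of the row on $Q$. Let the {\em head} $H(Q)$ consist of the columns of $Q$ before $\beta(Q)$.

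In each row, let $Z$ be 1 on the columns after its node and on the heads of the children of its node. Let $X$ contain the entries at the breaks of these children. Then $Y$ and $Z$ are related as stated.

We label the nodes other than the root as {\em light} or {\em heavy}, working downwards, and give each a marked column. The children of the root are light. A light node $Q$ has the mark $\beta(Q)$. Among the children of a marked node, the one containing the mark is heavy and inherits the mark, and the others are light.

A node has at most one heavy child. Also, no light node strictly below a light node $Q$ contains $\beta(Q)$. This has two consequences. First, different light nodes have different breaks, since two nodes can share a column only if one is below the other. So $X$ is the union of the breaks of heavy nodes, at most one in each row, and those of light nodes, at most one in each column. The last claim now follows from Lemma~\ref{l:double}(c). Second, since nodes are intervals,
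\begin{quote}
($*$) a light node strictly below a light node $Q$ is either contained in $H(Q)$ or disjoint from it.
\end{quote}

We split $Z$ into parts. The columns after the node of each row form a suffix, which costs one double vote. The head of its heavy child, if any, is an interval, which costs two. For a row $v$, what remains is the union $U_v$ of the heads of the light children of its node. Let $\ell(v)$ count the light nodes among the node of $v$ and its ancestors.

We claim that if $\ell(v)$ and $\ell(v')$ have the same parity, then $U_v$ and $U_{v'}$ are disjoint or one contains the other. They are disjoint unless the node of one row, say $v'$, is at or below a light child $Q$ of the node of $v$. In that case $\ell(v')>\ell(v)$, and so $\ell(v')\geq\ell(v)+2$. The node of $v'$ is therefore at or below a light node that is strictly below $Q$. As $U_v\cap Q=H(Q)$, the claim follows from ($*$).

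The sets of each parity thus form a laminar family. Listing the columns in a depth-first order of this family makes all its sets intervals. Each parity costs two double votes, and the total is $1+2+2+2=7$.
\myqed

\subsection{Repairing the ties}

One difficulty is left. The rounded solution may ask for a tie on a pair whose margin is odd, and a double vote cannot create this tie. We remove such ties along cycles. For later use, we allow the votes to have a common weight.

\begin{lemma}\label{l:round}
Let $r,w\geq 1$ be integers. Let $f$ be an outcome that is $2rw$-reachable from $\mu$, and let $F$ be its set of tied pairs. There are $2r+26$ complete votes of weight $w$ after which the score of each candidate, counted only over the pairs outside $F$, equals its score in $f$. The margin of each pair in $F$ changes by at most $(2r+2)w$.
\end{lemma}
\myproof
Let $g_{ab}(x)=\sgn(\mu_{ab}+2wx)$ outside $F$, and $g_{ab}(x)=0$ on $F$. Take $f'$, $A$, $B$ and $y$ from Lemma~\ref{l:coarse}. On $A\times B$, set $c(a,b)=g_{ab}(y_{ab}+1)-g_{ab}(y_{ab})$. By Lemma~\ref{l:nested}, we can replace the matrix $f'_{ab}-g_{ab}(y_{ab})$ by a nested matrix $Y$ with the same row and column sums. This turns $f'$ into an outcome $f''$ with the same scores, which is zero on $F$. Take $Z$ and $X$ from Lemma~\ref{l:cast}. If $A$ or $B$ is empty, we simply take $f''=f'$, $Z=0$ and $X=\emptyset$.

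Cast $y+Z$ with $2r+14$ votes, so that the margins become $\nu=\mu+2w(y+Z)$. Each margin has changed by at most $(2r+2)w$, and we will not touch the pairs of $F$ again. For the rest of the proof, we consider only pairs outside $F$.

A pair that is not in $X$ already has the result given by $f''$. For $(a,b)\in X$, we have
\[
\sgn(\nu_{ab})\leq f''_{ab}\leq\sgn(\nu_{ab}+2w).
\]
Call this pair {\em bad} if both inequalities are strict. The three values are then $-1$, $0$ and $1$.

Let $T$ be the graph of pairs tied in $f''$, and let $T_0\subseteq T$ be the bad pairs. Since $f''$ has the same scores as $f$, and $f$ has no ties outside $F$, every degree in $T$ is even. Choose a spanning forest in $T\setminus T_0$, with one tree for each component. For each edge of $T\setminus T_0$, take the path in the forest between its ends, and let $J$ be the sum of these paths modulo 2. Then $J$ is a forest with the same odd degree vertices as $T\setminus T_0$. Hence every degree in $T_0\cup J$ is even. Deciding these pairs by a balanced orientation changes $f''$ into an outcome with the same scores.

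We now produce this outcome. By Lemma~\ref{l:cast}, four votes can add $2w$ to any chosen entries of $X$. We choose them so that each bad pair gets its new result, and every other pair of $X$ gets its result in $f''$. All pairs of $J$ then have margin 0. By Lemma~\ref{l:double}, eight more votes decide them as required.
\myqed

As an example, let $f$ be any oriented graph, let $\mu$ come from one complete vote, and take $r=w=1$. We obtain 29 complete votes whose majority relation, restricted to the edges of the graph, has the same out-degrees as $f$. Reproducing the orientation itself takes $\Theta(m/\log m)$ votes in the worst case \cite{stearns,em}. For the out-degrees of a tournament, it is conjectured in \cite{kellyqi} that three votes suffice.

\section{THE VALUE OF PARTIAL VOTES}

\subsection{Copeland and unweighted votes}

We can now prove our main result. Recall that $p$ wins if no candidate has a higher score.

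\begin{proposition}\label{p:main}
Under Copeland's rule with any fixed votes, suppose that $k$ unweighted manipulators can make $p$ win with truncated votes, partial orders or irrational votes. Then, for every $K\geq k+29$, a coalition of $K$ unweighted manipulators can make $p$ win with complete votes.
\end{proposition}
\myproof
Start with a $k$-reachable outcome in which $p$ wins. Turn every tie involving $p$ into a victory for $p$. Then $p$ still wins, and its score has the parity of $m-1$. Decide the remaining ties by a balanced orientation. A candidate with an even number of these ties keeps its score. A candidate with an odd number gains at most 1. Its score had a different parity from that of $p$, so it was at least 1 behind. We obtain a $(k+1)$-reachable outcome $f$ with no ties, in which $p$ wins.

If $K$ is odd, let one manipulator cast any complete vote. In either case, $f$ is now $(k+2)$-reachable, and the number of remaining manipulators has the form $2r+26$ with $2r\geq k+2$. Apply Lemma~\ref{l:round} with $w=1$ and $F=\emptyset$.
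\myqed

The example with four candidates in \cite{nw} shows that 29 cannot be replaced by 0. Since we can compute $k^*$, we also obtain an algorithm.

\begin{proposition}\label{p:estimate}
Under Copeland's rule, with unweighted manipulators casting any one of our five kinds of vote, we can compute in polynomial time an integer $k^*$ such that no coalition of size less than $k^*$ can make $p$ win, and every coalition of size at least $k^*+29$ can.
\end{proposition}
\myproof
Each kind of vote is a special case of an irrational vote, which gives the first claim. Each kind includes the complete votes, so Proposition~\ref{p:main} gives the second.
\myqed

With complete votes and two manipulators, Faliszewski, Hemaspaandra and Schnoor proved that manipulating Copeland$^\alpha$ is NP-hard for every rational $\alpha\neq\frac12$ \cite{fhs08,fhs10}. We make no claim about the exact complexity for $\alpha=\frac12$. However, any difficulty in deciding whether a manipulation exists is confined to the sizes $k^*,\ldots,k^*+28$.

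\subsection{Copeland and weighted votes}

With weighted votes, manipulation is NP-hard with just three candidates, for both complete and truncated votes \cite{fhs08,ml,fh}. For the Borda count, additional voters whose total weight equals the largest weight in the coalition overcome such hardness \cite{zpr}. For Copeland's rule, a constant number of voters of the largest weight close the gap to the flow bound.

\begin{proposition}\label{p:weighted}
Under Copeland's rule, consider a coalition with positive integer weights, total weight $W$ and largest weight $w$. If $W<k^*$, it cannot make $p$ win with any kind of vote. If $W\geq k^*$, it can make $p$ win with complete votes when joined by 34 manipulators of weight $w$.
\end{proposition}
\myproof
Any outcome that the coalition can produce is $W$-reachable, which proves the first claim. Suppose $W\geq k^*$. As in Proposition~\ref{p:main}, there is a $(W+1)$-reachable outcome $f$ with no ties in which $p$ wins.

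Add two of the new manipulators. Sort the enlarged coalition by decreasing weight, and pair the first with the second, the third with the fourth, and so on. Let $v_j$ be the smaller weight in the $j$th pair, and let $r=\sum_j v_j$. The differences within the pairs, together with the weight of any unpaired voter, sum to at most $w$. Hence $2r\geq W+w\geq W+1$. Lemma~\ref{l:coarse}, with $g_{ab}(x)=\sgn(\mu_{ab}+2x)$, gives $r$ weak orders with sum $y$. It also gives an outcome $f'$ with the scores of $f$ that is 2-reachable from $\mu+2y$.

Divide the indices $0,\ldots,r-1$ into consecutive runs of lengths $v_j$. The $j$th pair casts the first weak order of its run, with the ties broken in opposite ways. An unpaired voter casts any complete vote. For two given candidates, the indices that separate them form a cyclic interval. So at most two runs contain weak orders that treat them differently, and each such run causes an error of at most $2(w-1)$ in their margin. The unmatched weight causes an error of at most $w$. The new margins are thus within $5w-4$ of $\mu+2y$, and $f'$ is $(5w-2)$-reachable from them.

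Every candidate has an even number of ties in $f'$, since $f'$ has the scores of $f$. A balanced orientation of these ties gives a $6w$-reachable outcome with the same scores and no ties. Lemma~\ref{l:round}, with 3 in place of $r$, produces these scores with the other 32 new manipulators.
\myqed

\subsection{Other goals}\label{s:goals}

The coalition might want $p$ to be the only winner, or might want to control several places in the ranking. Truncation can then be essential, because complete votes change the parity of all margins together.

For example, take six candidates and any $N\geq 1$. By margins of $N+1$, let $a$ beat $c$, $c$ beat $b$, $b$ beat $d$ and $d$ beat $a$. By the same margins, let $a$ and $b$ beat $p$, let $p$ beat $c$, $d$ and $e$, let $c$ and $d$ beat $e$, and let $e$ beat $a$ and $b$. These contests give $p$ a score of 1, $e$ a score of $-1$, and the others 0. Finally, let $\mu_{ab}=0$ and $\mu_{cd}=1$. A vote that ranks only $d$ leaves both of these pairs tied, and makes $p$ the only winner. With at most $N$ complete votes, one of the two pairs has an odd margin, and its winner draws level with $p$.

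Two truncated votes always suffice to remove this obstacle.

\begin{proposition}\label{p:scores}
With any fixed votes, any vector of Copeland scores that $k$ unweighted irrational votes can produce can also be produced by at most $k+65$ unweighted truncated votes, all but at most two of which are complete.
\end{proposition}
\myproof
We may suppose $k\geq 1$. Apply Lemma~\ref{l:coarse} with $r=\lceil k/2\rceil$ and $g_{ab}(x)=\sgn(\mu_{ab}+2x)$, and cast $y$ with at most $k+1$ complete votes. An outcome with the required scores is now 2-reachable. As long as its ties contain a cycle, orient that cycle. This gives a 3-reachable outcome $f$ with the same scores, whose ties form a forest $F$. The margins on $F$ have absolute value at most 2.

As $F$ is a forest, we can split the candidates into two sides so that a pair of $F$ lies within one side exactly when its margin is odd. For each non-empty side, cast a vote that ranks just that side. These votes change each margin within a side by $\pm 1$, and cancel on pairs across the sides. Now $f$ is 4-reachable, and all margins on $F$ lie in $\{-2,0,2\}$.

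Apply Lemma~\ref{l:round} with $r=2$ and $w=1$, using 30 votes. The margins on $F$ are still even, and have absolute value at most 8. Four tables supported on $F$, each cast with eight votes by Lemma~\ref{l:double}, bring them all to 0. The scores are now those of $f$, and we have used at most $(k+1)+2+30+32$ votes.
\myqed

\section{OTHER VALUES OF A TIE}

Our rounding relies on a tie being worth exactly half a win. For any other value, the total score depends on which pairs are tied. A coalition can then be forced to control almost every pair individually, and a counting argument in the style of \cite{stearns,em} applies.

\begin{proposition}\label{p:alpha}
Fix $\alpha\in[0,1]$ with $\alpha\neq\frac12$. For infinitely many $m$, there is a Copeland$^\alpha$ election with $m$ candidates and truncated fixed votes in which one partial order makes $p$ win, but an unweighted coalition casting weak orders needs $\Omega(\sqrt{m/\log m})$ members.
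\end{proposition}
\myproof
Let $A$ and $B$ be disjoint sets of $n$ candidates, where $n$ is large, and let $K=\lfloor\sqrt{n/(50\ln(2n))}\rfloor$. We choose the margins on $A\times B$ independently at random.

If $\alpha>\frac12$, each margin is uniform on $\{-K,\ldots,K\}$, and we call a pair {\em costly} if it ends in a tie. The partial order has $a\succ b$ exactly for the pairs of $A\times B$ with $\mu_{ab}=0$. If $\alpha<\frac12$, each margin is uniform on $\{-1,0\}$, and a pair is costly if it does not end in a tie. The partial order now uses the pairs with $\mu_{ab}=-1$. In both cases, this vote is transitive and leaves no costly pair in $A\times B$. A costly pair hands out $|2\alpha-1|$ more points than any other.

For any given list of $K$ weak orders, each pair of $A\times B$ is costly with probability at least $1/(3K)$, independently of the others. By the Chernoff bound, the probability of fewer than $n^2/(6K)$ costly pairs is at most $e^{-n^2/(24K)}$. There are at most $(2n)^{2nK}\leq e^{n^2/(25K)}$ such lists on $A\cup B$. We can therefore fix the margins so that every list leaves at least $n^2/(6K)$ costly pairs. This covers shorter lists too, since a weak order may tie everyone.

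Add $p$ and $q=4n+1$ dummy candidates, so that $m=6n+2$. Every contest that is not between $A$ and $B$ is decided by a margin of $K+1$. Those within $A$ and within $B$ are decided arbitrarily. The dummies form a regular tournament. Candidate $p$ beats the dummies and loses to $A\cup B$, so it has $q$ points. For $x\in A\cup B$, let $t_x\leq 2n$ be the points that $x$ takes from candidates other than the dummies once our partial order is cast. Let $x$ beat exactly $\lfloor q-t_x\rfloor$ dummies. Then $x$ has more than $q-1$ points and at most $q$. A dummy has at most $4n$ points. Hence the partial order makes $p$ win.

With at most $K$ weak orders, $p$ still has $q$ points. The candidates in $A\cup B$ have more than $2n(q-1)+|2\alpha-1|\,n^2/(6K)$ points between them. For large $n$ this exceeds $2nq$, so one of them has more points than $p$.
\myqed

Table~\ref{t:summary} collects our bounds.

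\begin{table}[ht]
\centering
\small
\begin{tabular}{|l|l|l|l|}
\hline
Tie value & Goal & Votes allowed & Extra manipulators\\
\hline\hline
$\frac12$ & given scores & partial orders & $0$\\
$\frac12$ & $p$ wins & complete & at most 29\\
$\frac12$ & $p$ wins & complete, weighted & at most 34 of the largest weight\\
$\frac12$ & given scores & complete, two truncated & at most 65\\
$\frac12$ & $p$ alone wins & complete & unbounded\\
not $\frac12$ & $p$ wins & weak orders & $\Omega(\sqrt{m/\log m})$\\
\hline
\end{tabular}
\caption{Extra manipulators needed in the worst case to match a coalition casting irrational votes. Manipulators are unweighted except in the third row. The last two rows use truncated fixed votes.}\label{t:summary}
\end{table}

\section{CONCLUSIONS}

We have bounded the advantage that partial votes give to a coalition under Copeland's rule. With unweighted manipulators and favourable tie-breaking, insisting on complete votes raises the size of the smallest successful coalition by at most 29. Manipulation with arbitrary partial orders takes polynomial time, so this size can be estimated to within 29 whichever of our five kinds of vote is used. When the fixed votes may be truncated, one half is the only value of a pairwise tie for which the advantage is bounded.

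Several questions remain. Our proof does not find the complete votes in polynomial time, and a polynomial algorithm for Lemma~\ref{l:nested} would be enough to do so. Does one exist? We have not tried hard to reduce the constants. Where between 1 and 29 does the largest possible saving lie? Finally, which other rules based on the tournament graph allow only a bounded saving from partial votes?

\end{document}
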